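# The Dissipation Inequality Determines the Free Energy: Identification from Phase-Field Trajectories with Unknown Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn a free energy from trajectories usually restrict the dissipation mechanism, because one evolution can be the gradient flow of many unrelated functionals. We show that this restriction is unnecessary for phase-separating systems in two or more dimensions. The data are periodic state pairs generated by the Allen–Cahn equation, the Cahn–Hilliard equation, or a stabilized exponential time differencing (ETD) scheme, with an analytic double-well potential and an arbitrary time lag. A candidate energy is required only not to increase along the pairs. We prove that every analytic density of any differential order with this property is a multiple of the Ginzburg–Landau density, up to affine terms, a divergence, and terms quadratic in the equilibrium equation. The energies of all periodic equilibria are therefore determined up to units and affine terms. Nonanalytic first-order densities are determined pointwise on an explicit region, and nonlocal functionals of finite range are determined on the lamellar equilibria. Finitely many pairs on one large box give approximate identification. The conclusions fail in one dimension and for convex potentials.

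**Key words.** free-energy identification; Lyapunov functional; unknown mobility; Allen–Cahn equation; Cahn–Hilliard equation; exponential time differencing.

**AMS subject classifications.** 35R30, 35K57, 37L45, 49N45, 65M32.

## 1. Introduction

Suppose that all we know about a dissipative material is a family of ordered state pairs,

$$
\mathcal D=\{(U,V):\ V\text{ is observed a time }\tau\text{ after }U\}.
$$

Whatever the kinetic law may be, a functional $\mathcal G$ can be the free energy of the material only if

$$
\mathcal G[V]\le \mathcal G[U]\qquad\text{for all }(U,V)\in\mathcal D. \tag{1.1}
$$

We determine how much this inequality alone says about $\mathcal G$ when the pairs come from a phase-field model.

Hu, Ji, and Li [5] infer a bulk potential from state pairs and evolve it with an energy-dissipative ETD scheme. They assume a known mobility and a square-gradient energy. They point out that an unknown mobility creates an ambiguity, and they leave nonlocal and mobility-dependent energies for future work. Other identification results also fix the form of the model. Brunk, Egger, and Habrich [3] prove uniqueness up to scaling for the parameters of the Cahn–Hilliard equation. Jung and Kim [9] fix the Allen–Cahn energy scale by a measured surface tension, and Ni and Lai [15] recover potentials from two observation times.

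When the dissipation is learned together with the energy, as in [7], the ambiguity can be far larger than a choice of scale. The heat equation is a gradient flow of both the Dirichlet energy and the Boltzmann entropy [8]. In finite dimensions, every strict Lyapunov function generates a gradient structure away from equilibria [2]. Fluctuations are therefore used to select the physical structure, through large deviations [13] or through particle data [6]. The closest deterministic result known to us is due to Li, Zhu, and Li [11]. Within their spectral class of Onsager models, and under an irreducibility condition, they obtain uniqueness up to a common scalar. Without a restriction on the Onsager operator, literal uniqueness is false; see Example 6.3.

A related question is the inverse problem of the calculus of variations [1, 4, 10], which compares Lagrangians that share all local solutions. Inequality (1.1) provides no such local identity in advance. In one dimension, moreover, Zelenyak's construction [19] gives an infinite-dimensional family of local Lyapunov functionals for the Allen–Cahn equation.

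We show that phase separation in dimension $d\ge2$ removes the ambiguity in the equilibrium energies. Let $\mu=F'(u)-\Delta u$. If an analytic density $L(u,\nabla u,\dots,\nabla^m u)$ satisfies (1.1) on all periodic boxes, then

$$
L=c\Big(\tfrac12|\nabla u|^2+F(u)\Big)+c_1u+c_0+\operatorname{Div}J+\sum_{\alpha,\beta}G_{\alpha\beta}\,D^\alpha\mu\,D^\beta\mu ,
$$

where $c\ge0$, and $c_1=0$ unless mass is conserved. The mechanism is the instability of stripe patterns:

$$
\boxed{\begin{gathered}
\text{Stripes have both growing and decaying transverse modes}\\ \Downarrow\\
\text{Their neutral modes are null directions of every dissipated functional}\\ \Downarrow\\
\text{The averaged energies have proportional Hessians}\\ \Downarrow\\
\text{For }d\ge2\text{ the proportionality factor is constant.}
\end{gathered}}
$$

**Main contributions.** No kinetic law is attached to the candidate $\mathcal G$. The results therefore apply to every gradient structure with an admissible energy that reproduces the data, however nonlinear or nonlocal its dissipation.

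- We obtain the representation above for analytic densities of every order. It determines the energies of all periodic equilibria (Theorem 5.4).
- Without analyticity, we identify finite-range functionals on stripes (Theorem 4.3) and first-order densities pointwise (Theorem 4.4). The latter result has a version for finitely many noisy pairs (Corollary 4.5).
- We show by examples that the dimension condition, the nonconvexity, the quadratic remainder, and the restriction to a region in Theorem 4.4 cannot be removed.

**Organization of the paper.** Section 2 describes the data and the candidates. Section 3 converts (1.1) into variational identities. Section 4 treats nonlocal and first-order energies, and Section 5 treats analytic densities. Section 6 contains the examples, and Section 7 discusses what remains open.

## 2. State pairs and dissipated functionals

### 2.1. The generating dynamics

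We rescale space so that the interfacial parameter is $\varepsilon=1$. Except in Example 6.1, $d\ge2$.

**Assumption 2.1 (Double well).** The function $F$ is real analytic on an open interval $I$. There are points $u_-<u_*<u_+$ in $I$ that are the only zeros of $F'$ in $[u_-,u_+]$, and

$$
F''(u_\pm)>0,\qquad F''(u_*)=-k_*^2<0 .
$$

This covers the quartic potential and the Flory–Huggins potential below the critical temperature. The wells may have different depths.

A *state* is a smooth function $u:\mathbb R^d\to I$ that is periodic with respect to some full-rank lattice. Angle brackets denote the mean over a period cell. Set

$$
L_0[u]=\tfrac12|\nabla u|^2+F(u),\qquad \mathcal E[u]=\langle L_0[u]\rangle,\qquad \mu[u]=F'(u)-\Delta u .
$$

Fix $\tau>0$, $\kappa\ge0$, and a smooth mobility $M:I\to(0,\infty)$. Let $\varphi_1(z)=(1-e^{-z})/z$. The pairs are $(u,\Phi(u))$, where $\Phi$ is one of the following maps.

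- **(AC)** The time-$\tau$ map of $u_t=-K(u)\mu[u]$ with $K(u)=M(u)$.
- **(CH)** The time-$\tau$ map of the same equation with $K(u)=-\nabla\cdot M(u)\nabla$.
- **(ETD)** The map $\Phi(u)=u-\tau\varphi_1(\tau(\kappa-\Delta))\mu[u]$, which is the stabilized ETD1 step of [5] in continuous space.

The domain of $\Phi$ consists of the states whose evolution remains smooth and $I$-valued. An *equilibrium* is a state with $\mu=0$, or with constant $\mu$ in case (CH).

### 2.2. Candidate energies

Let $\mathbb B$ be a closed ball centered at the origin, with variable $z$, and let $m\ge1$.

**Definition 2.2.** A *finite-range functional* has the form

$$
\mathcal G[u]=\langle L[u]\rangle,\qquad L[u](x)=\ell\big(u(x+\cdot)\big),
$$

where $\ell$ is a twice continuously Fréchet differentiable function on the set of $I$-valued elements of $C^m(\mathbb B)$. It is *dissipated* if $\mathcal G[\Phi(u)]\le\mathcal G[u]$ for every $u$ in the domain of $\Phi$.

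The class contains all $C^2$ densities $L(u,\dots,\nabla^mu)$. It also contains convolutional energies with compactly supported kernels and $C^2$ activations. No isotropy is assumed.

Primes on $\ell$, $L$, and $\mathcal G$ denote derivatives with respect to $u$, extended complex-multilinearly. For smooth $w$ and $\zeta\in C_c^\infty(\mathbb R^d)$, put

$$
\mathfrak a_u(w,\zeta)=\int_{\mathbb R^d}L''[u](w,\zeta)\,dx .
$$

If $u$ and $w$ are $\Gamma$-periodic and $\zeta^\Gamma$ is the periodization of $\zeta$, then

$$
\int L'[u]\zeta\,dx=|\mathbb R^d/\Gamma|\,\mathcal G'[u]\zeta^\Gamma,\qquad
\mathfrak a_u(w,\zeta)=|\mathbb R^d/\Gamma|\,\mathcal G''[u](w,\zeta^\Gamma). \tag{2.1}
$$

### 2.3. Linear response

At a solution $\phi$ of $\mu=0$, let $\mathcal J=-\Delta+F''(\phi)$. Solutions of $\mathcal Jw=0$ are called *Jacobi fields*. A subscript $*$ refers to $\phi=u_*$, so that $\mathcal J_*=-\Delta-k_*^2$. We write $\mathbb S=\{\xi\in\mathbb R^d:|\xi|=k_*\}$.

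**Lemma 2.3 (Response operator).** The remainders below are understood in every $C_b^j(\mathbb R^d)$.

(a) Let $\phi$ be a $\Gamma$-periodic state with $\mu[\phi]=0$. For smooth $\Gamma$-periodic $w$,

$$
\Phi(\phi+\epsilon w)=\phi+\epsilon(w-B\mathcal Jw)+O(\epsilon^2). \tag{2.2}
$$

The real operator $B$ commutes with the translations that fix $\phi$. It is a symmetric positive definite bijection of the space $X$ of smooth $\Gamma$-periodic functions, taken with mean zero in case (CH).

(b) Let $n\ge1$. If a family of states satisfies $u=u_*+O(\epsilon)$ and $\mu[u]=O(\epsilon^n)$, then, uniformly in the period lattice,

$$
\Phi(u)=u-B_*\mu[u]+O(\epsilon^{n+1}).
$$

The operator $B_*$ is continuous on $C_b^\infty(\mathbb R^d)$. It is a Fourier multiplier with a smooth symbol satisfying $b_*(\xi)>0$ for $\xi\ne0$.

*Proof.* For (ETD), both parts hold with $B=\int_0^\tau e^{-t(\kappa-\Delta)}dt$. We turn to (AC) and (CH).

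(a) Since $\mu[\phi]=0$, the linearized equation is $w_t=-K\mathcal Jw$ with $K=K(\phi)$. Smooth dependence on the initial data gives (2.2) with

$$
B=\int_0^\tau e^{-tK\mathcal J}K\,dt=\tau\varphi_1(\tau K\mathcal J)K. \tag{2.3}
$$

The operator $K$ is a positive bijection of $X$. The strongly elliptic operator $K\mathcal J$ is self-adjoint and bounded below for the inner product $(f,g)_K=\langle fK^{-1}g\rangle$. On its spectrum, $\varphi_1(\tau\lambda)$ is positive and comparable to $(1+|\lambda|)^{-1}$. Hence $\varphi_1(\tau K\mathcal J)$ is a bijection of $X$. Symmetry and positivity follow from

$$
\langle fBg\rangle=\tau\big(Kf,\varphi_1(\tau K\mathcal J)Kg\big)_K .
$$

(b) Put $\mathcal N(u)=K(u)\mu[u]$. The increment $h(t)=u(t)-u$ starts from zero and solves

$$
h_t+K_*\mathcal J_*h=-\mathcal N(u)-\big[\mathcal N(u+h)-\mathcal N(u)-\mathcal N'(u_*)h\big].
$$

As a map between parabolic Hölder spaces on $\mathbb R^d\times[0,\tau]$, the bracket has Lipschitz constant $O(\epsilon+\|h\|)$. The constant-coefficient Schauder estimate and the contraction principle give $h=O(\epsilon^n)$. The right-hand side is then $-K_*\mu[u]+O(\epsilon^{n+1})$, and the claim follows from (2.3). ∎

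### 2.4. Stripes

The equation $\phi''=F'(\phi)$ has the first integral

$$
H=\tfrac12\phi'^2+F(u_*)-F(\phi). \tag{2.4}
$$

For $0<H<H_0:=F(u_*)-\max F(u_\pm)$, let $\phi_H$ be the periodic solution around $u_*$ with a maximum at the origin, and let $T(H)$ be its period. A *stripe* is a translate of $\phi_H(\nu\cdot x)$ with $|\nu|=1$. We use the coordinates $s=\nu\cdot x$ and $y\in\nu^\perp$.

The function $T$ is analytic, tends to $2\pi/k_*$ as $H\to0$, and tends to infinity as $H\to H_0$. The zeros of $T'$ are therefore isolated. We call a stripe *regular* if $T'(H)\ne0$.

Differentiating (2.4) in $H$ shows that the Jacobi fields $\phi_H'$ and $\partial_H\phi_H$ have Wronskian one. Moreover,

$$
\partial_H\phi_H(s+T)=\partial_H\phi_H(s)-T'(H)\,\phi_H'(s).
$$

At a regular stripe, the kernel of $\mathcal J$ on $T$-periodic functions of $s$ is thus spanned by $\phi'$.

## 3. From the dissipation inequality to variational identities

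In Sections 3–5, $\mathcal G$ is a dissipated finite-range functional.

**Lemma 3.1 (First variation).** There is a $C^1$ function $\psi(H,\nu)$, which vanishes in cases (AC) and (ETD), such that every stripe satisfies

$$
\int L'[\phi]\zeta\,dx=\psi(H,\nu)\int\zeta\,dx,\qquad \zeta\in C_c^\infty(\mathbb R^d). \tag{3.1}
$$

*Proof.* Put $\psi=\mathcal G'[\phi]1$. By continuity it suffices to consider regular stripes. We first work with $T$-periodic functions of $s$.

The function $\epsilon\mapsto\mathcal G[\phi+\epsilon w]-\mathcal G[\Phi(\phi+\epsilon w)]$ is nonnegative and vanishes at zero. Hence $\mathcal G'[\phi]B\mathcal Jw=0$. Translation invariance gives $\mathcal G'[\phi]\phi'=0$.

Let $f=f(s)\in X$. Since $\langle\phi'B^{-1}\phi'\rangle>0$, there is $t\in\mathbb R$ for which $B^{-1}(f-t\phi')$ is orthogonal to $\phi'$. By the Fredholm alternative, this function equals $\mathcal Jw$ for some $w$. Thus $f=t\phi'+B\mathcal Jw$, and $\mathcal G'[\phi]f=0$.

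It follows that $\mathcal G'[\phi]f=\psi\langle f\rangle$ for all $T$-periodic $f(s)$, and that $\psi=0$ when $1\in X$. A general periodic variation can be averaged over the translations fixing $\phi$ without changing either side. Now apply (2.1). ∎

Mass is conserved in case (CH). In all cases, therefore, $\mathcal G-\psi\langle u\rangle$ is dissipated and has $\phi$ as a critical point. Expanding the dissipation inequality to second order with (2.2) gives

$$
2\operatorname{Re}\mathcal G''[\phi](\bar w,B\mathcal Jw)\ \ge\ \mathcal G''[\phi]\big(\overline{B\mathcal Jw},B\mathcal Jw\big). \tag{3.2}
$$

For complex $w$, this is the sum of the inequalities for the real and imaginary parts.

**Lemma 3.2 (Second variation).** Let $\phi$ be a stripe, and let $w$ be a Jacobi field that is a polynomial in $y$. Then $\mathfrak a_\phi(w,\zeta)=0$ for all $\zeta\in C_c^\infty(\mathbb R^d)$.

*Proof.* *Step 1: neutral modes.* The Hill operator $\mathcal J_0=-\partial_s^2+F''(\phi)$ has the sign-changing periodic null function $\phi'$. Its lowest periodic eigenvalue $\lambda_0$ is therefore negative.

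By Floquet theory [12], for $\lambda$ slightly above $\lambda_0$ the multipliers of $\mathcal J_0f=\lambda f$ are $e^{\pm i\vartheta(\lambda)}$, where $\vartheta\in(0,\pi)$ is continuous and strictly increasing. Fix such a $\lambda=-\rho^2<0$ with $\vartheta/\pi$ rational. These values are dense in an interval.

Let $X_\vartheta$ be the space of smooth functions with $h(s+T)=e^{i\vartheta}h(s)$, and let $f$ span the kernel of $\mathcal J_0+\rho^2$ in $X_\vartheta$. For $0\ne\xi\in\nu^\perp$, the fields $e^{i\xi\cdot y}h(s)$ with $h\in X_\vartheta$ share a period lattice with $\phi$ and have mean zero. On these fields, $\mathcal J$, $B$, and $\mathcal G''[\phi]$ induce

- the operator $\mathcal J_\xi=\mathcal J_0+|\xi|^2$,
- a positive bijection $B_\xi$ of $X_\vartheta$,
- a Hermitian form $\mathfrak h_\xi$, linear in its second argument.

All three depend continuously on $\xi$. For $B_\xi$, this is continuous dependence on a parameter in a linear parabolic equation.

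*Step 2: crossing the stability boundary.* Fix $\xi_0\in\nu^\perp$ with $|\xi_0|=\rho$, a real number $r$, and $h\in X_\vartheta$. For small $t$, choose $\xi$ on the ray through $\xi_0$ with $|\xi|^2=\rho^2+rt$. Then

$$
\mathcal J_\xi(f+th)=t(rf+\mathcal J_{\xi_0}h)+rt^2h .
$$

Apply (3.2) to $e^{i\xi\cdot y}(f+th)$. The right-hand side is $O(t^2)$. Dividing by $t$ and letting $t\to0$ from both sides gives

$$
\operatorname{Re}\mathfrak h_{\xi_0}\big(f,B_{\xi_0}(rf+\mathcal J_{\xi_0}h)\big)=0 .
$$

Take $r=0$ and use both $h$ and $ih$. The functional $v\mapsto\mathfrak h_{\xi_0}(f,B_{\xi_0}v)$ then vanishes on the range of $\mathcal J_{\xi_0}$, which is $f^\perp$. It therefore equals $\gamma\langle\bar fv\rangle$ for some $\gamma\in\mathbb C$.

Taking $r=1$ and $h=0$ gives $\operatorname{Re}\gamma=0$. Taking $v=B_{\xi_0}^{-1}f$ gives

$$
\gamma\,\langle\bar fB_{\xi_0}^{-1}f\rangle=\mathfrak h_{\xi_0}(f,f)\in\mathbb R .
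$$

Hence $\gamma=0$, that is, $\mathfrak h_{\xi_0}(f,\cdot)=0$.

The Hermitian form defined by $\mathcal G''[\phi]$ is invariant under the translations fixing $\phi$, so fields belonging to different characters of this group are orthogonal for it. By (2.1) and complex conjugation, $\mathfrak a_\phi(e^{i\xi_0\cdot y}f,\zeta)=0$ for all $\zeta$. Replacing $\xi_0$ by $-\xi_0$ and conjugating gives the same identity for $\bar f$. The functions $f$ and $\bar f$ span all solutions of $(\mathcal J_0+\rho^2)v=0$.

*Step 3: continuation to $\xi=0$.* Let $f_{1,\xi}$ and $f_{2,\xi}$ solve $\mathcal J_\xi v=0$ with Cauchy data $(1,0)$ and $(0,1)$ at $s=0$. Since $\mathcal G$ has finite range,

$$
\xi\mapsto\mathfrak a_\phi(e^{i\xi\cdot y}f_{j,\xi},\zeta)
$$

is real analytic on $\nu^\perp$. By Step 2 it vanishes on a dense subset of an open shell, so it vanishes identically.

The derivatives $\partial_\xi^\alpha(e^{i\xi\cdot y}f_{j,\xi})|_{\xi=0}$ are Jacobi fields with Cauchy data $((iy)^\alpha,0)$ or $(0,(iy)^\alpha)$. A Jacobi field that is polynomial in $y$ is determined by its Cauchy data, by descending induction on the degree. These derivatives therefore span all such fields. ∎

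**Corollary 3.3 (Criticality).** The function $\psi$ is a constant $c_1$. Every stripe, and the constant $u_*$, is a critical point of $\mathcal G-c_1\langle u\rangle$.

*Proof.* The derivatives of $\phi_H(\nu\cdot x)$ with respect to $H$ and $\nu$ are Jacobi fields of degree at most one in $y$. Differentiating (3.1) and using Lemma 3.2 gives $d\psi=0$. The parameter set is connected because $d\ge2$. For $u_*$, let $H\to0$. ∎

## 4. Identification of nonlocal and first-order free energies

### 4.1. Averaged energy and flux

In the computations of Sections 4.1 and 4.2 we subtract $c_1\langle u\rangle$ from $\mathcal G$, so that all stripes are critical. Write

$$
k=\frac{2\pi\nu}{T(H)},\qquad U(\theta)=\phi_H\Big(\frac{T\theta}{2\pi}\Big),\qquad u_\theta(x)=U(\theta+k\cdot x),\qquad a_\theta=\partial_\theta u_\theta .
$$

For a smooth $2\pi$-periodic function $W$, put $W_\theta(x)=W(\theta+k\cdot x)$. Criticality means that

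$$
\langle\ell'(u_\theta)W_\theta\rangle_\theta=0, \tag{4.1}
$$

where $\langle\cdot\rangle_\theta$ is the mean over $\theta$. As in Whitham's averaged variational principle [17], we introduce the mean energy and its flux,

$$
g=\langle\ell(u_\theta)\rangle_\theta=\mathcal G[u_0],\qquad j_i=\langle\ell'(u_\theta)(z_ia_\theta)\rangle_\theta .
$$

Both are $C^1$ in $(H,\nu)$. By (4.1), the variation of the profile $U$ does not contribute to $dg$. Hence

$$
dg=j\cdot dk. \tag{4.2}
$$

Let $e$ and $j^0$ be the corresponding quantities for $\mathcal E$. Then

$$
j^0=\frac{A(H)}{2\pi}\,\nu,\qquad A(H)=\int_0^T\phi_H'^2\,ds .
$$

Here $A$ is the area enclosed by the orbit, so $A(0+)=0$ and $A'=T>0$. Thus $(H,\nu)\mapsto j^0$ is a diffeomorphism onto a punctured ball. Near a regular stripe, $k$ is also a local coordinate, and $j=\nabla_kg$.

**Lemma 4.1 (Proportional Hessians).** At every regular stripe, $D_k^2g$ is a scalar multiple of $D_k^2e$.

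*Proof.* For families $v_\theta,w_\theta$ that are periodic in $\theta$, set

$$
\beta(v,w)=\langle\ell''(u_\theta)(v_\theta,w_\theta)\rangle_\theta .
$$

Integration by parts in $\theta$ gives $\langle\ell'(u_\theta)\partial_\theta v_\theta\rangle_\theta=-\beta(a,v)$. In particular, $\beta(a,W)=0$ by (4.1). With $b_l=\partial_{k_l}u_\theta=x_la_\theta+(\partial_{k_l}U)_\theta$, the same identity gives

$$
\partial_{k_l}\partial_{k_i}g=\beta(z_ia,b_l)-\beta(a,z_ib_l). \tag{4.3}
$$

For a symmetric matrix $N$ and a periodic function $W$, define

$$
w_\theta(x)=\tfrac12(x\cdot Nx)\,a_\theta(x)+Nx\cdot(\nabla_kU)_\theta(x)+W_\theta(x).
$$

With $\theta'=\theta+k\cdot x$,

$$
w_\theta(x+z)=\tfrac12(x\cdot Nx)\,a_{\theta'}(z)+Nx\cdot b_{\theta'}(z)+w_{\theta'}(z). \tag{4.4}
$$

Choose $\chi\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing first and second moments. Then $\int x_i\chi(x+z)\,dx=-z_i$ and $\int x_ix_l\chi(x+z)\,dx=z_iz_l$. Insert (4.4) in the definition of $\mathfrak a$, average over $\theta$, and integrate over $x$. This gives

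$$
\big\langle\mathfrak a_{u_\theta}(w_\theta,\chi a_\theta)\big\rangle_\theta
=\beta\big(a,\tfrac12(z\cdot Nz)a\big)-\sum_{i,l}N_{il}\,\beta(b_l,z_ia)+\beta(w,a).
$$

Since $w+\frac12(z\cdot Nz)a=\sum N_{il}z_ib_l+W$, formula (4.3) turns this into

$$
\big\langle\mathfrak a_{u_\theta}(w_\theta,\chi a_\theta)\big\rangle_\theta=-\operatorname{tr}(ND_k^2g). \tag{4.5}
$$

The functions $a$ and $b_l$ are Jacobi fields. By (4.4), $\mathcal Jw_\theta$ therefore has the form $Z(\theta+k\cdot x)$ with $Z$ periodic. Identity (4.5) for the functional $\mathcal E$ reads

$$
\langle ZU'\rangle_\theta=-\operatorname{tr}(ND_k^2e).
$$

Suppose that this trace vanishes. The stripe is regular, so the Fredholm alternative lets us choose $W$ with $Z=0$. Then $w_\theta$ is a Jacobi field that is polynomial in $y$. Lemma 3.2 and (4.5) give $\operatorname{tr}(ND_k^2g)=0$.

Every symmetric matrix orthogonal to $D_k^2e$ is thus orthogonal to $D_k^2g$, which proves the lemma. ∎

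**Lemma 4.2 (Scalar Jacobians).** Let $P$ be a $C^1$ map from a connected open subset of $\mathbb R^d$, $d\ge2$, to $\mathbb R^d$. If $DP(x)=\gamma(x)\,\mathrm{Id}$, then $\gamma$ is constant.

*Proof.* On any cube in the domain, $P_i$ depends only on $x_i$. Hence $\gamma=P_1'(x_1)=P_2'(x_2)$ is locally constant. ∎

### 4.2. Functionals of finite range

Denote the symbol of the second variation at $u_*$ by

$$
\sigma(\xi)=\ell''(u_*)(e^{-i\xi\cdot z},e^{i\xi\cdot z}).
$$

For $\mathcal E$, this symbol is $|\xi|^2-k_*^2$.

**Theorem 4.3 (Identification on stripes).** Let $\mathcal G$ be a dissipated finite-range functional. There are constants $c\ge0$, $c_0$, and $c_1$, with $c_1=0$ in cases (AC) and (ETD), such that

$$
\boxed{\ \mathcal G[\phi]=c\,\mathcal E[\phi]+c_1\langle\phi\rangle+c_0\ } \tag{4.6}
$$

for every stripe $\phi$ and for $\phi=u_*$. Moreover,

$$
\nabla\sigma(\xi)=2c\,\xi\qquad\text{on }\mathbb S. \tag{4.7}
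$$

*Proof.* Regard $j$ as a $C^1$ function of $j^0$ on the punctured ball. By Lemma 4.1, its Jacobian is scalar on a dense set, hence everywhere. Lemma 4.2 gives $j=cj^0+j_*$ with constants $c\in\mathbb R$ and $j_*\in\mathbb R^d$.

Let $H\to0$ with $\nu$ fixed, and put $\epsilon=U(0)-u_*$. Then $k\to\xi=k_*\nu$, and $U=u_*+\epsilon\cos\theta+o(\epsilon)$ with all derivatives. Expand $\ell'(u_\theta)$ at $u_*$. The constant term contributes nothing to $j$ because $\langle a_\theta\rangle_\theta=0$. Therefore

$$
j_i=-\epsilon^2\big\langle\ell''(u_*)\big(\cos(\theta+\xi\cdot z),\,z_i\sin(\theta+\xi\cdot z)\big)\big\rangle_\theta+o(\epsilon^2)
=\tfrac14\epsilon^2\,\partial_i\sigma(\xi)+o(\epsilon^2).
$$

In the same way, $j^0=\frac12\epsilon^2\xi+o(\epsilon^2)$. This proves $j_*=0$ and (4.7). By (4.2), $d(g-ce)=0$, which gives (4.6) for stripes. The case $\phi=u_*$ follows in the limit $H\to0$.

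Finally, (3.2) holds at the critical point $u_*$. For $w=e^{i\xi\cdot x}$ and $\lambda=|\xi|^2-k_*^2$, it reads

$$
b_*\lambda\,(2-b_*\lambda)\,\sigma\ge0 .
$$

Thus $\lambda\sigma\ge0$ near $\mathbb S$. The radial derivative of $\sigma$ on $\mathbb S$ is then nonnegative, and $c\ge0$ by (4.7). ∎

### 4.3. First-order densities

Define

$$
\Sigma=\big\{(u,p):\ u_-<u<u_+,\ \ \tfrac12|p|^2<F(u)-\max F(u_\pm)\big\}.
$$

Every point of $\Sigma$ other than $(u_*,0)$ is a value of $(\phi,\nabla\phi)$ for some stripe. For wells of equal depth, $\overline\Sigma$ is the region given by Modica's gradient bound [14].

**Theorem 4.4 (Pointwise identification).** Let $L\in C^3(I\times\mathbb R^d)$, and suppose that $\langle L(u,\nabla u)\rangle$ is dissipated. With the constants of Theorem 4.3,

$$
\boxed{\ L(u,p)=c\big(\tfrac12|p|^2+F(u)\big)+c_1u+c_0+b(u)\cdot p\qquad\text{on }\Sigma\ } \tag{4.8}
$$

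for some vector function $b$. The last term is a divergence.

*Proof.* Let $\phi$ be a stripe and $x_0$ a point. The linearized Euler–Lagrange operator of $L$ at $\phi$ is $-L_{pp}:D^2$ plus terms of lower order. By Lemma 3.2, it annihilates every Jacobi field that is polynomial in $y$.

Let $N$ be symmetric and trace-free. Take the Jacobi field whose Cauchy data on the hyperplane $x_0+\nu^\perp$ are those of $\frac12(x-x_0)\cdot N(x-x_0)$. At $x_0$ it satisfies $w=0$, $\nabla w=0$, and $\Delta w=0$. Hence $D^2w(x_0)=N$, and $L_{pp}:N=0$.

It follows that $L_{pp}$ is scalar on $\Sigma$. Lemma 4.2, applied to $p\mapsto L_p(u,p)$, gives

$$
L=\tfrac12\gamma(u)|p|^2+b(u)\cdot p+W(u).
$$

Corollary 3.3 now reads

$$
W'(u)-\gamma(u)F'(u)-\tfrac12\gamma'(u)|p|^2=c_1\qquad\text{on }\Sigma .
$$

Thus $\gamma$ is constant and $W=\gamma F+c_1u+\text{const}$. The constants are identified by (4.6) and (4.7). ∎

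### 4.4. Finitely many noisy pairs on one box

A cube of side $R$ with $\varepsilon=1$ corresponds to the unit cube with $\varepsilon=1/R$. The next result thus applies to a fixed box with thin interfaces.

**Corollary 4.5 (Finite data).** Let $\mathcal K$ be a set of first-order densities that is compact for locally uniform $C^3$ convergence. Fix the unit of energy by requiring $\Delta_pL(u_*,0)=d$ for $L\in\mathcal K$. For every $\delta>0$ there are $N\in\mathbb N$, $\eta>0$, and $R_0$ with the following property.

For each $R\ge R_0$ there are $N$ pairs $(U^i,\Phi(U^i))$ on the periodic cube of side $R$ such that, whenever $(\widetilde U^i,\widetilde V^i)$ are within $\eta$ of these pairs in $C^1$ and $L\in\mathcal K$ satisfies

$$
\langle L[\widetilde V^i]\rangle\le\langle L[\widetilde U^i]\rangle+\eta,\qquad i=1,\dots,N, \tag{4.9}
$$

the density $L$ is within $\delta$, uniformly on $\Sigma$, of a density (4.8) with $c=1$.

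*Proof.* Let $\mathcal K_\delta$ be the compact set of those $L\in\mathcal K$ at distance at least $\delta$ from all such densities. By Theorem 4.4, each $L\in\mathcal K_\delta$ strictly increases along some pair. By compactness, there are states $U_1,\dots,U_N$ and $\eta_0>0$ such that each $L\in\mathcal K_\delta$ increases by at least $\eta_0$ along one of the pairs $(U_i,\Phi(U_i))$.

Let $\Gamma_i$ be a period lattice of $U_i$. Define the matrix $A_{i,R}$ by letting $RA_{i,R}e_l$ be a point of $\Gamma_i$ nearest to $Re_l$. Then $A_{i,R}\to\mathrm{Id}$ as $R\to\infty$, and $U^i(x)=U_i(A_{i,R}x)$ is $R\mathbb Z^d$-periodic.

After this change of variables, the evolution takes place on a fixed torus with converging coefficients. The energy increments therefore converge, uniformly over $\mathcal K$. They are also equicontinuous under $C^1$ perturbations of the pairs. For large $R$ and small $\eta$, every $L\in\mathcal K_\delta$ violates (4.9). ∎

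**Remark 4.6 (Meaning for learning).** The constraints (4.9) are linear in $L$. They involve neither a mobility nor a time derivative, and the lag $\tau$ need not be known.

## 5. Analytic free energies of arbitrary order

### 5.1. Differential functions

Let $\mathfrak D$ be the algebra of real-analytic functions of $(u,\nabla u,\dots,\nabla^mu)$, where $u\in I$, the derivatives are unrestricted, and $m$ is arbitrary. We write $D^\alpha$ for total derivatives and $\mathrm{EL}(L)$ for the Euler–Lagrange expression. A *divergence* is an expression $\operatorname{Div}J$ with $J\in\mathfrak D^d$. We use two standard facts [16]: $\mathrm{EL}$ annihilates divergences, and the linearization of $\mathrm{EL}(L)$ is formally self-adjoint.

Write $x=(s,y)$ with $s=x_1$, and call $\mathbf u=(\partial^\alpha u)_{\alpha_1\le1}$ the *free jet*. Since

$$
u_{ss}=F'(u)-\Delta_yu-\mu,
$$

the free jet and the functions $D^\alpha\mu$ form global analytic coordinates.

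Let $\mathcal I$ be the ideal generated by the $D^\alpha\mu$. It is closed under total derivatives. By Taylor's formula, each element of $\mathfrak D$ is congruent modulo $\mathcal I$ to a unique function of $\mathbf u$. By analyticity, such a function vanishes if its Taylor series at the constant state $u_*$ vanishes.

The *symbol* of an $n$-linear form on free jets is its value on $e^{i\xi_1\cdot x},\dots,e^{i\xi_n\cdot x}$ at $x=0$, for $\xi_i\in\mathbb S$. A polynomial of degree at most one in the first coordinate cannot vanish on $\mathbb S$ unless it is zero. Consequently, *a nonzero multilinear form has a nonzero symbol*.

The manifold $\mathbb S^n$ is connected, so the zero set of a nonzero analytic function on it has measure zero. The use of symbols and resonances below follows a method familiar from the theory of conservation laws [18].

From now on, $L\in\mathfrak D$ is the density of a dissipated functional. With the constants of Theorem 4.3, put

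$$
\widetilde L=L-cL_0-c_1u-c_0,\qquad\text{so that }\widetilde L[u_*]=0 .
$$

### 5.2. From stripes to all local solutions

**Lemma 5.1 (Local criticality).** $\mathrm{EL}(\widetilde L)\in\mathcal I$.

*Proof.* Subtracting $c_1u$, we may assume $c_1=0$. Since $\mathrm{EL}(L_0)=\mu$, we must show that the function $Q(\mathbf u)$ congruent to $\mathrm{EL}(L)$ vanishes.

Suppose that it does not. Let $Q_n$ be its lowest nonzero Taylor term at $u_*$, and let $q_n$ be the symbol of the associated symmetric $n$-linear form. By Corollary 3.3, $Q$ vanishes on stripes. Stripes of small amplitude show that $n\ge2$.

Choose $(\xi_1,\dots,\xi_n)\in\mathbb S^n$ such that $q_n\neq0$, $\xi_\Sigma:=\sum\xi_i\ne0$, and

$$
\Big|\sum_i m_i\xi_i\Big|\ne k_*\qquad\text{for all }m\in\mathbb Z^n\text{ with }\sum_i|m_i|\ne1. \tag{5.1}
$$

Almost every choice works. Indeed, each condition in (5.1) holds when $\xi_i=\operatorname{sgn}(m_i)\xi$ for all $i$ with $m_i\ne0$, so it fails only on a null set.

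We construct an approximate equilibrium by a Lindstedt expansion. On $\mathbb T^n$, take

$$
V=u_*+\sum_{l=1}^n\epsilon^lv_l(\theta),\qquad v_1=\sum_i\cos\theta_i,\qquad k_i=\Big(1+\sum_{l=1}^{n-1}\epsilon^l\rho_{i,l}\Big)\xi_i ,
$$

and let $\nabla$ act as $\sum k_i\partial_{\theta_i}$. The equation $\mu[V]=0$ holds at order $\epsilon$. At order $\epsilon^l$, for $2\le l\le n$, it reads

$$
\mathcal J_*v_l+2k_*^2\sum_i\rho_{i,l-1}\cos\theta_i=f_l ,
$$

where $f_l$ is a known finite combination of the functions $\cos(m\cdot\theta)$. The numbers $\rho_{i,l-1}$ absorb the modes $\cos\theta_i$. By (5.1), $\mathcal J_*$ is invertible on all other modes. We thus obtain $\mu[V]=O(\epsilon^{n+1})$.

Let $\Theta=\theta_1+\dots+\theta_n+\omega$ and $|\eta|\le1$. Add the term

$$
\frac{\eta\,\epsilon^n\cos\Theta}{|\xi_\Sigma|^2-k_*^2}
$$

to $V$, and replace each $k_i$ by a rational vector within distance $\epsilon^n$. For every $\theta\in\mathbb T^n$, the function

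$$
u(x)=V(\theta_1+k_1\cdot x,\dots,\theta_n+k_n\cdot x)
$$

is then a state. Evaluating functions of the phases at the same arguments, and using Lemma 2.3(b), we have

$$
\begin{aligned}
\mu[u]&=\eta\,\epsilon^n\cos\Theta+O(\epsilon^{n+1}),\\
h:=\Phi(u)-u&=-b_*(\xi_\Sigma)\,\eta\,\epsilon^n\cos\Theta+O(\epsilon^{n+1}),\\
\mathrm{EL}(L)[u]&=\epsilon^nQ_n[v_1]+O(|\eta|\epsilon^n+\epsilon^{n+1}).
\end{aligned}
$$

These estimates are uniform in $\theta$ and $\eta$. The dissipation inequality gives

$$
0\ge\mathcal G[u+h]-\mathcal G[u]=\langle \mathrm{EL}(L)[u]\,h\rangle+O(\|h\|_{C^m}^2).
$$

Average over $\theta\in\mathbb T^n$, divide by $\epsilon^{2n}$, and let $\epsilon\to0$. The result is

$$
-b_*(\xi_\Sigma)\,\eta\,\langle Q_n[v_1]\cos\Theta\rangle_\theta\le C\eta^2 .
$$

Since $\eta$ can be small and of either sign, the mean vanishes for every $\omega$. But the coefficient of $e^{i(\theta_1+\dots+\theta_n)}$ in $Q_n[v_1]$ is $n!\,2^{-n}q_n(\xi_1,\dots,\xi_n)\ne0$. This is a contradiction. ∎

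**Lemma 5.2 (Factorization of the second variation).** Let $\mathcal A$ be the linearization of $\mathrm{EL}(\widetilde L)$. There is a differential operator $S$ with coefficients in $\mathfrak D$ such that $\mathcal A=\mathcal JS\mathcal J$ on every local solution of $\mu=0$.

*Proof.* By Lemma 5.1, $\mathrm{EL}(\widetilde L)=\Lambda\mu$ for a differential operator $\Lambda$. Modulo operators with coefficients in $\mathcal I$, linearization and self-adjointness give

$$
\mathcal A\equiv\Lambda\mathcal J\equiv\mathcal J\Lambda^* .
$$

Eliminating $D_s^2$ by means of $\mathcal J$, write

$$
\Lambda^*\equiv R+S\mathcal J,\qquad R=\sum_{\alpha_1\le1}R_\alpha(\mathbf u)D^\alpha .
$$

It suffices to prove that $R=0$. The identities above show that, on every local solution,

$$
\mathcal Jw=0\quad\Longrightarrow\quad\mathcal J(Rw)=0. \tag{5.2}
$$

Suppose that $R\ne0$. Let $R^{(n)}$ be its lowest nonzero Taylor term at $u_*$. Let $r_n(\xi_0,\dots,\xi_n)$ be the symbol of the $(n+1)$-linear form associated with $R^{(n)}[v]w$.

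If $n=0$, compare the symbols of $\mathcal A$ and $\mathcal J(R+S\mathcal J)$ at $u_*$. The first is $\sigma(\xi)-c(|\xi|^2-k_*^2)$, whose gradient vanishes on $\mathbb S$ by (4.7). The gradient of the second is $2r_0(\xi)\xi$ on $\mathbb S$. Thus $r_0=0$, a contradiction.

If $n\ge1$, let $v$ and $w$ be real finite sums of plane waves with wave vectors in $\mathbb S$. The Cauchy–Kovalevskaya theorem, with $\epsilon$ as a parameter, gives local solutions $u_*+\epsilon v+O(\epsilon^2)$ of $\mu=0$ with Jacobi fields $w+O(\epsilon)$. At order $\epsilon^n$, (5.2) gives $\mathcal J_*(R^{(n)}[v]w)=0$. By polarization,

$$
\big(|\xi_0+\dots+\xi_n|^2-k_*^2\big)\,r_n(\xi_0,\dots,\xi_n)=0\qquad\text{on }\mathbb S^{n+1}.
$$

The first factor is nonzero almost everywhere. Hence $r_n=0$, again a contradiction. ∎

### 5.3. Reconstruction of the density

The next lemma recovers a density from its presymplectic form. This idea belongs to the inverse problem of the calculus of variations; see [10] and the references there. We give a direct proof of the version we need.

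**Lemma 5.3 (Null densities).** Let $L_1=P(\mathbf u)+Y(\mathbf u)\mu\in\mathfrak D$ with $L_1[u_*]=0$. Suppose that, on every local solution of $\mu=0$, the expression $\mathrm{EL}(L_1)$ vanishes and its linearization is $\mathcal A_1=\mathcal JS_1\mathcal J$, where $S_1$ is a differential operator with coefficients in $\mathfrak D$. Then $\langle L_1[u]\rangle=0$ for every $2\pi\mathbb Z^d$-periodic state.

*Proof.* All functions in this proof are $2\pi$-periodic in $y$, and $\langle\cdot\rangle_y$ is the mean in $y$.

Integration by parts in $y$ gives $\langle L_1'w\rangle_y=\langle P_0w+P_1w_s-Yw_{ss}\rangle_y$ with $P_0,P_1\in\mathfrak D$. With $\widehat C=P_1+D_sY$, this becomes

$$
\langle L_1'[u]w\rangle_y=\langle\mathrm{EL}(L_1)\,w\rangle_y+\frac d{ds}\langle\widehat Cw-Yw_s\rangle_y . \tag{5.3}
$$

Differentiate (5.3) in $u$ and antisymmetrize. We obtain

$$
\frac d{ds}\Omega(w_1,w_2)=\langle w_1\mathcal A_1w_2-w_2\mathcal A_1w_1\rangle_y, \tag{5.4}
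$$

where

$$
\Omega(w_1,w_2)=\big\langle(\widehat C'w_1)w_2-(Y'w_1)\,\partial_sw_2\big\rangle_y-(1\leftrightarrow2).
$$

Let $u$ solve $\mu=0$ on a strip $|s|<2\delta$, and let $w_1,w_2$ be Jacobi fields. Choose $\chi(s)$ equal to zero near $s=-\delta$ and to one near $s=0$. Applying (5.4) to $\chi w_1$ and $w_2$ gives

$$
\Omega(w_1,w_2)\big|_{s=0}=-\int_{-\delta}^0\big\langle w_2\,\mathcal JS_1\mathcal J(\chi w_1)\big\rangle_y\,ds=0. \tag{5.5}
$$

The last equality holds because $\mathcal J(\chi w_1)$ has compact support in $-\delta<s<0$, so that the outer $\mathcal J$ can be moved onto $w_2$.

Let $C(\mathbf u)$ be congruent to $\widehat C$ modulo $\mathcal I$. On the convex set of smooth Cauchy data $(q,p)=(u,u_s)$ with $I$-valued $q$, define the one-form

$$
\varpi_{(q,p)}(\dot q,\dot p)=\langle C\dot q-Y\dot p\rangle_y .
$$

Elements of $\mathcal I$ have zero linearization along Jacobi fields. The left-hand side of (5.5) is therefore $d\varpi$, evaluated on the Cauchy data of $w_1$ and $w_2$.

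By the Cauchy–Kovalevskaya theorem, $u$, $w_1$, and $w_2$ can have arbitrary analytic Cauchy data. By density, $d\varpi=0$. Integration along segments from $(u_*,0)$ gives a functional $\mathcal S(q,p)$ with $d\mathcal S=\varpi$.

Now let $u$ be arbitrary. Since $u_{ss}=F'(u)-\Delta_yu-\mu$,

$$
\langle L_1[u]\rangle_y-\frac d{ds}\mathcal S(u,u_s)
=\big\langle P-Cu_s+Y\,(F'(u)-\Delta_yu)\big\rangle_y=:\mathcal Z(u,u_s). \tag{5.6}
$$

The functional $\mathcal Z$ depends only on the Cauchy data. Linearize (5.6) at a solution of $\mu=0$. By (5.3) and $d\mathcal S=\varpi$, the linearization of the left-hand side vanishes. Thus $d\mathcal Z=0$ at all analytic data, and $\mathcal Z$ is constant. Its value is $L_1[u_*]=0$. Integrating (5.6) over a period in $s$ proves the lemma. ∎

**Theorem 5.4 (Structure of dissipated analytic densities).** Let $d\ge2$, let Assumption 2.1 hold, and let $L\in\mathfrak D$ be the density of a dissipated functional. Then there are $c\ge0$, $c_0,c_1\in\mathbb R$, $J\in\mathfrak D^d$, and finitely many $G_{\alpha\beta}\in\mathfrak D$ such that

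$$
\boxed{\ L=c\big(\tfrac12|\nabla u|^2+F(u)\big)+c_1u+c_0+\operatorname{Div}J+\sum_{\alpha,\beta}G_{\alpha\beta}\,D^\alpha\mu\,D^\beta\mu .\ } \tag{5.7}
$$

In cases (AC) and (ETD), $c_1=0$. In case (CH), a representation (5.7) holds with $\mu-\lambda$ in place of $\mu$ for every $\lambda\in\mathbb R$, with the same $c,c_0,c_1$. In all cases,

$$
\boxed{\ \mathcal G[\phi]=c\,\mathcal E[\phi]+c_1\langle\phi\rangle+c_0\qquad\text{for every equilibrium }\phi .\ } \tag{5.8}
$$

*Proof.* *Step 1: the representation.* By Taylor's formula,

$$
\widetilde L=P(\mathbf u)+\sum_\alpha Y_\alpha(\mathbf u)D^\alpha\mu\pmod{\mathcal I^2}.
$$

Integrate by parts in the sum, and reduce the resulting coefficient of $\mu$ modulo $\mathcal I$. This gives

$$
\widetilde L=L_1+\operatorname{Div}J_1+L_2,\qquad L_1=P(\mathbf u)+Y(\mathbf u)\mu,\qquad L_2\in\mathcal I^2. \tag{5.9}
$$

At a solution of $\mu=0$, the first variation of $L_2$ vanishes. Its second variation depends on the variations $w$ only through $\mathcal Jw$, so it is represented by an operator $\mathcal JS_2\mathcal J$. By Lemmas 5.1 and 5.2, $L_1$ satisfies the hypotheses of Lemma 5.3.

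Hence $L_1$ has mean zero on all $2\pi\mathbb Z^d$-periodic states. Every jet is attained by such a state, so $\mathrm{EL}(L_1)=0$ identically. Integration by parts in

$$
L_1[u]=\int_0^1L_1'[u_*+t(u-u_*)](u-u_*)\,dt
$$

shows that $L_1$ is a divergence. This proves (5.7).

*Step 2: small chemical potentials in case (CH).* For small $\lambda$, the potential $F_\lambda(u)=F(u)-\lambda u$ satisfies Assumption 2.1 and generates the same map $\Phi$. Step 1 applies to $F_\lambda$ and gives constants $c(\lambda),c_1(\lambda),c_0(\lambda)$.

Let $W(u)$ be the value of $L$ on the constant state $u$. Let $u_i(\lambda)$, for $i\in\{-,*,+\}$, be the three critical points of $F_\lambda$. Restricting the representation to constant states gives

$$
W(u_i)=c\,F_\lambda(u_i)+c_1u_i+c_0,\qquad W'(u_i)=c_1 .
$$

The three points $(u_i,F_\lambda(u_i))$ are not collinear, because the middle one is higher than the other two. The constants are therefore smooth in $\lambda$. Differentiating the first identity and using the second yields

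$$
c'F_\lambda(u_i)+(c_1'-c)u_i+c_0'=0,\qquad i\in\{-,*,+\}.
$$

Hence $c'=c_0'=0$ and $c_1(\lambda)=c_1(0)+c\lambda$. It follows that $\widetilde L$ is the same density for all small $\lambda$.

*Step 3: all chemical potentials.* Perform the reduction (5.9) with $\mu-\lambda$ in place of $\mu$. The resulting density $L_{1,\lambda}$ is jointly analytic in the jet and in $\lambda\in\mathbb R$.

By Steps 1 and 2, its mean on any fixed $2\pi\mathbb Z^d$-periodic state vanishes for small $\lambda$. It therefore vanishes for all $\lambda$. As in Step 1, $L_{1,\lambda}$ is a divergence.

Finally, (5.8) follows by averaging the representation with $\lambda=\mu[\phi]$. ∎

**Remark 5.5 (Interpretation).** The constant $c$ is the unit of energy, which (1.1) cannot fix. In case (AC), $c>0$ whenever $\mathcal G$ decreases strictly at all nonequilibrium states. To see this, apply (5.8) at both ends of the spatially constant orbit from $u_*$ to $u_+$.

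The constants $u_\pm$ are equilibria, so (5.8) determines the difference of the well depths, up to $c$ and $c_1$. Since (5.7) is a local identity, it can also be integrated over an exponentially localized critical nucleus. It then determines the nucleation barrier.

## 6. Examples showing the sharpness of the results

Throughout this section, $M=1$, $F=\frac14(1-u^2)^2$, and $I=(-\sqrt2,\sqrt2)$, unless stated otherwise. The dynamics is (AC) unless stated otherwise.

**Example 6.1 (One dimension).** This is an instance of Zelenyak's construction [19]. Let $d=1$ and $V=F(0)-F\ge0$, and set

$$
L(u,p)=\tfrac1{24}p^4+\tfrac12V(u)p^2-\tfrac12V(u)^2,\qquad H=\tfrac12p^2+V(u).
$$

Then $\mathrm{EL}(L)=H\mu$, so $\frac d{dt}\mathcal G=-\langle H\mu^2\rangle\le0$. Since $L_{pp}=H$ is not constant, (4.8) fails.

Stripes are critical, so (4.2) holds. By Green's theorem, $2\pi j$ is the integral of $L_{pp}$ over the interior of the orbit. Hence $dj=H\,dj^0$, whereas (4.6) would force $j=cj^0$. Thus (4.6), (5.7), and (5.8) fail as well.

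**Example 6.2 (Convex potentials).** Let $F$ be convex with a minimum at $u_0$. The functional $\langle(u-u_0)^2\rangle$ is dissipated by both (AC) and (CH), in every dimension. Its Euler–Lagrange expression $2(u-u_0)$ is not constant on local solutions of $\mu=0$. It therefore has no representation (5.7).

**Example 6.3 (The quadratic remainder).** Let $\mathcal G=\mathcal E+\eta\langle\mu^2\rangle$ with $0<\eta<\frac12$, and put $\mathcal J_u=-\Delta+F''(u)\ge-1$. The variational derivative of $\mathcal G$ is $(1+2\eta\mathcal J_u)\mu$. The Allen–Cahn equation is thus the gradient flow of $\mathcal G$ with the positive Onsager operator $(1+2\eta\mathcal J_u)^{-1}$. The last term of (5.7) cannot be omitted, even for energies that come from a gradient structure.

**Example 6.4 (The region $\Sigma$).** Let $h(u)=(1-u^2)/\sqrt2$, so that $F=h^2/2$ and $\overline\Sigma=\{|p|\le h(u)\}$. For a unit vector $\nu$, put $w=\nu\cdot\nabla u-h(u)$. Since $h''<0$ and $|\nabla u|^2\ge(w+h)^2$,

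$$
w_t-\Delta w=-F''\,(w+h)+h'F'+h''|\nabla u|^2\le-\big(1+u^2+\sqrt2\,w\big)w .
$$

Let $\Psi$ be smooth and convex, zero on $(-\infty,0]$, and positive on $(0,\infty)$. The inequality shows that $\langle\Psi(w)\rangle$ is dissipated.

Its density vanishes on $\overline\Sigma$. For a suitable $\nu$, it is positive at any prescribed point outside $\overline\Sigma$. The dissipated densities $L_0$ and $L_0+\Psi(w)$ therefore show that Theorem 4.4 extends to no point outside $\overline\Sigma$.

## 7. Conclusions and extensions

For double-well phase-field dynamics in two or more dimensions, the time ordering of the states determines the equilibrium free energy. Any analytic local model that reproduces the state pairs and dissipates its own energy assigns the correct energies to all periodic equilibria, up to units and affine terms. This holds regardless of the dissipation mechanism of the model and requires no fluctuation data. In particular, the potential sought in [5] is an intrinsic property of the trajectories and does not depend on having assumed an $L^2$ gradient structure.

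The results have three limitations.

- The proofs use pairs near unstable equilibria. Corollary 4.5 gives neither a rate nor a guarantee for a prescribed data set.
- For nonlocal candidates, we have identified the energy only on stripes and at $u_*$.
- We have treated scalar order parameters in continuous space.

Quantitative stability, fully discrete dynamics, and vector-valued order parameters are not settled here.

## References

[1] I. M. Anderson and T. Duchamp, *Variational principles for second-order quasi-linear scalar equations*, J. Differential Equations, 51 (1984), pp. 1–47.

[2] T. Bárta, R. Chill, and E. Fašangová, *Every ordinary differential equation with a strict Lyapunov function is a gradient system*, Monatsh. Math., 166 (2012), pp. 57–72.

[3] A. Brunk, H. Egger, and O. Habrich, *On uniqueness and stable estimation of multiple parameters in the Cahn–Hilliard equation*, Inverse Problems, 39 (2023).

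[4] M. Henneaux, *On the inverse problem of the calculus of variations in field theory*, J. Phys. A, 17 (1984), pp. 75–85.

[5] W. Hu, G. Ji, and X. Li, *Data-driven free-energy learning from trajectories via structure-preserving exponential time differencing*, arXiv:2610.11931, 2026.

[6] S. Huang, Z. He, N. Dirr, J. Zimmer, and C. Reina, *Statistical-physics-informed neural networks (Stat-PINNs): A machine learning strategy for coarse-graining dissipative dynamics*, arXiv:2312.05810, 2023.

[7] S. Huang, Z. He, and C. Reina, *Variational Onsager neural networks (VONNs): A thermodynamics-based variational learning strategy for non-equilibrium PDEs*, J. Mech. Phys. Solids, 163 (2022).

[8] R. Jordan, D. Kinderlehrer, and F. Otto, *The variational formulation of the Fokker–Planck equation*, SIAM J. Math. Anal., 29 (1998), pp. 1–17.

[9] S. Jung and H. Kim, *Constrained weak identification of Allen–Cahn free energies with surface-tension calibration*, arXiv:2609.18403, 2026.

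[10] I. Khavkine, *Presymplectic current and the inverse problem of the calculus of variations*, J. Math. Phys., 54 (2013); arXiv:1210.0802.

[11] Z. Li, A. Zhu, and Q. Li, *Hypothesis-driven construction of mesoscopic dynamics*, arXiv:2605.16211, 2026.

[12] W. Magnus and S. Winkler, *Hill's Equation*, Interscience, New York, 1966.

[13] A. Mielke, M. A. Peletier, and D. R. M. Renger, *On the relation between gradient flows and the large-deviation principle, with applications to Markov chains and diffusion*, Potential Anal., 41 (2014), pp. 1293–1327.

[14] L. Modica, *A gradient bound and a Liouville theorem for nonlinear Poisson equations*, Comm. Pure Appl. Math., 38 (1985), pp. 679–684.

[15] T. Ni and J. Lai, *DTPFI: A stable algorithm for recovering nonlinear energy potentials in phase field systems*, arXiv:2606.18607, 2026.

[16] P. J. Olver, *Applications of Lie Groups to Differential Equations*, 2nd ed., Springer, New York, 1993.

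[17] G. B. Whitham, *A general approach to linear and non-linear dispersive waves using a Lagrangian*, J. Fluid Mech., 22 (1965), pp. 273–283.

[18] V. E. Zakharov and E. I. Schulman, *Degenerative dispersion laws, motion invariants and kinetic equations*, Phys. D, 1 (1980), pp. 192–202.

[19] T. I. Zelenyak, *Stabilization of solutions of boundary value problems for a second order parabolic equation with one space variable*, Differential Equations, 4 (1968), pp. 17–22.
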